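# SCALE ADAPTATION AFTER FINITE CALIBRATION: A PROOF BY AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized conformal prediction makes interval width proportional to the noise scale. However, Anonymous (2026) shows that a slightly weaker response gives shorter intervals on average, even with a finite calibration sample, and computes how coverage moves between inputs. That proof differentiates the sample threshold and analyzes the scale of the observation that attains it. We prove the full theorem, under the same assumptions, without either step. For coverage, subtracting the exact marginal coverage identity leaves two terms with the same threshold, so the threshold only needs to converge. For length, averaging over the calibration scales gives a closed form near full normalization. The proof uses the conformal rank argument, elementary calculus, and dominated convergence.

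## 1 INTRODUCTION

A prediction interval should reflect how difficult its input is. Split conformal prediction can achieve this by dividing each residual by a scale before calibration, which preserves marginal coverage (Vovk et al., 2005; Lei et al., 2018).

However, dividing by the true scale does not minimize average length. Anonymous (2026), which we call the source paper, divides by the scale raised to an exponent $\gamma$. Its main result, Theorem 3, gives the exact derivatives of expected length and conditional coverage at $\gamma=1$. The obstacle is that changing $\gamma$ also changes the calibration threshold, which is a random order statistic. The source paper computes the derivative of that order statistic and carries it through both calculations.

We ask whether this derivative is needed, and show that it is not. Our contributions are:

- **Coverage.** We derive the coverage formula from the fact that marginal coverage does not depend on $\gamma$. The argument needs no information about how fast the threshold moves or which observation supplies it.
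- **Length.** Given the calibration errors, we compute expected length exactly for exponents near one. Only a product of two moments of the scale remains to be differentiated.
- **Scope.** The coverage argument also applies to thresholds that have no derivative, and it bounds the effect of a finite change in the exponent.

## 2 RELATED WORK

**Length and coverage allocation.** Dewolf et al. (2023) study conditional validity of normalized scores, while Kiyani et al. (2024) optimize length under coverage constraints. Li et al. (2026) compute how an additive offset redistributes coverage when the threshold is a population quantile. The finite-calibration theorem below is due to Anonymous (2026), whose proof is the only earlier one we know.

**Differentiating sample quantiles.** Differentiating an order statistic along each sample is an established method in simulation (Hong, 2009) and conformal training (Yeh et al., 2024; Noorani et al., 2024). It rests on the fact that sorting is locally linear away from ties, which Noorani et al. state explicitly and the source paper also uses. We use this fact once, to move an expectation through the sort. We also keep the source paper's elementary bound on the threshold, equation 6 below.

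**Conditional and marginal score distributions.** Gao et al. (2024) and Laplante (2026) control conditional coverage error through Kolmogorov–Smirnov distances between score distributions. In particular, Gao et al. compare the conditional score distribution with the marginal one. Our subtraction makes the same comparison, but retains its sign and evaluates it at the random threshold to obtain an exact derivative.

## 3 PROBLEM SETTING AND INTERVAL CONSTRUCTION

### 3.1 MODEL AND CALIBRATION

Let $Y=\mu(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$. Fix a shift $b\in\mathbb R$ and write
$$S=\sigma(X),\qquad T=|\varepsilon-b|,\qquad H(t)=\mathbb P(T\le t).$$
The scale $S$ is nonconstant and satisfies $0<s_-\le S\le s_+<\infty$. The error $T$ is atomless but need not have a density. The pair $(S,T)$ belongs to the future observation. The calibration pairs $(S_i,T_i)_{i=1}^m$ are independent copies of it.

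For a target level $p\in(0,1)$, assume $k=\lceil(m+1)p\rceil\le m$. Let $\widehat q_\gamma$ be the $k$th smallest of the scores $T_iS_i^{1-\gamma}$, and put $\tau=\widehat q_1=T_{(k)}$. The prediction interval at $x$ is
$$\mu(x)+b\sigma(x)\ \pm\ \widehat q_\gamma\,\sigma(x)^\gamma. \tag{1}$$

### 3.2 LENGTH AND COVERAGE

Averaged over calibration, the expected length and the coverage at $x$ are
$$\overline W_m(\gamma)=2\,\mathbb E\widehat q_\gamma\;\mathbb ES^\gamma,\qquad \overline\pi_m(x;\gamma)=\mathbb EH\{\widehat q_\gamma\,\sigma(x)^{\gamma-1}\}. \tag{2}$$
The coverage derivative uses an envelope condition: for some $c>1$,
$$\mathbb E\Big[\tau\sup_{\tau/c\le t\le c\tau}H'(t)\Big]<\infty. \tag{3}$$
This is equation 18 of the source paper, with $c=(s_+/s_-)^\eta$.

## 4 COVERAGE AND EFFICIENCY ANALYSIS

We first state the theorem and explain the two averages behind it. We then record how little the coverage argument requires of the threshold. Appendix A contains the complete proofs.

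### 4.1 SENSITIVITY AT FULL NORMALIZATION

**Theorem 1** (Finite-calibration sensitivity; Anonymous, 2026, Theorem 3)**.** *In the setting of Section 3, the following statements hold.*

*(a) For every fixed $\gamma$, the interval in equation 1 has marginal coverage exactly $k/(m+1)$.*

*(b) If $\mathbb E\tau<\infty$, then*
$$\overline W_m'(1)=2\,\mathbb E\tau\,\operatorname{Cov}(S,\log S)>0. \tag{4}$$
*In particular, $\overline W_m(1-h)<\overline W_m(1)$ for all sufficiently small $h>0$.*

*(c) If $H$ is continuously differentiable on $(0,\infty)$ and equation 3 holds, then*
$$\overline\pi_m'(x;1)=C_m\{\log\sigma(x)-\mathbb E\log S\},\qquad C_m=\mathbb E[\tau H'(\tau)]\in(0,\infty). \tag{5}$$
*This holds whenever $\sigma(x)\in[s_-,s_+]$, hence for almost every $x$. The condition $\sup_{t>0}tH'(t)<\infty$ implies equation 3.*

**Why coverage needs only convergence.** By part (a), coverage at a random input is constant in $\gamma$. The change in coverage at $x$ therefore equals the difference between coverage at $x$ and coverage at a random input, both at the new exponent. These two intervals share one threshold. In standardized error units, their log radii differ by exactly $(\gamma-1)\{\log\sigma(x)-\log S\}$, whatever that threshold is. The factor $\gamma-1$ needed for a derivative is thus already present, and we can replace the threshold by its limit $\tau$.

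**Why length has a closed form.** Hold the calibration errors fixed. Near $\gamma=1$, the threshold is a linear function of the scores, so its mean is found by replacing each score with its mean. This multiplies every error by the same number. At $\gamma=1-h$, expected length given the errors is therefore $2\tau\,\mathbb ES^h\,\mathbb ES^{1-h}$ for small $h>0$. Jensen's inequality shows that this is less than $2\tau\,\mathbb ES$.

### 4.2 OTHER THRESHOLDS AND FINITE STEPS

The coverage argument does not require the threshold to be an order statistic.

**Proposition 2** (Thresholds with constant marginal coverage)**.** *Suppose $H$ is continuously differentiable on $(0,\infty)$ and $M=\sup_{t>0}tH'(t)<\infty$. Let $r_\gamma>0$ be random thresholds, independent of $(S,T)$, such that $\mathbb EH(r_\gamma S^{\gamma-1})=p_0$ for all $\gamma$. For $s\in[s_-,s_+]$, put $\pi(s;\gamma)=\mathbb EH(r_\gamma s^{\gamma-1})$. Then*
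$$|\pi(s;\gamma)-p_0|\le M\,|\gamma-1|\;\mathbb E|\log s-\log S|.$$
*If also $r_\gamma\to r_1$ in probability as $\gamma\to1$, then*
$$\pi'(s;1)=\mathbb E[r_1H'(r_1)]\,(\log s-\mathbb E\log S).$$

The proposition covers both $\widehat q_\gamma$ and the population quantile of the score. For the latter, it gives the coverage derivative without the implicit function theorem.

## 5 COMPARISON WITH THE EARLIER PROOF

Table 1 compares our proof with Appendices A.2 and A.3 of the source paper. The larger change concerns coverage, where a subtraction replaces the whole first-order analysis of the threshold. The length argument starts from the same local stability of the ordering as the earlier one, but averages before differentiating. Both proofs use the rank argument and two applications of dominated convergence.

Table 1: **Steps used to prove Theorem 1.**

| Step | Source paper | This paper |
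|---|---|---|
| Derivative of the sample threshold | Length and coverage | Not used |
| Decoupling the threshold from the scale at its random index | Length and coverage | Not used |
| Chain rule through the random threshold | Coverage | Not used |
| Density of an order statistic | Positivity of $C_m$ | Not used |
| Local stability of the ordering | Length and coverage | Length only |
| Conditioning on the calibration errors | Length and coverage | Length only |

**Ties still matter for length.** Any proof of part (b) must use atomlessness, because ties can reverse the conclusion. Take $T\equiv1$, let $S$ be uniform on $\{1,2\}$, and set $m=k=9$. For $h\ge0$,
$$\overline W_m(1-h)=\{2^{-9}+(1-2^{-9})2^h\}(1+2^{1-h}).$$
Its right derivative at $h=0$ is $(1-3\cdot2^{-9})\log2>0$, so weakening normalization lengthens the interval.

## 6 DISCUSSION

Both finite-calibration formulas follow from averaging over scales before taking a limit. Averaging over the future scale gives a constant, which determines how coverage is redistributed. Averaging over the calibration scales gives a product of moments, which determines the change in length. However, our argument relies on independence between scale and error, as does the theorem itself. The source paper's method also yields separate formulas for imperfect scale proxies, which we do not address.

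## A PROOFS

### A.1 PROOF OF THEOREM 1

Write $\gamma=1+u$ and $q_u=\widehat q_{1+u}$, and choose $L$ with $|\log s_\pm|\le L$. The errors $T_i$ are almost surely positive and distinct. Each score $T_iS_i^{-u}$ is within a factor $e^{L|u|}$ of $T_i$, so
$$\tau e^{-L|u|}\le q_u\le\tau e^{L|u|}. \tag{6}$$

**(a) Marginal coverage.** The $m$ calibration scores and the future score $TS^{-u}$ are i.i.d. They are atomless, as one sees by conditioning on the scale. The future score therefore has uniform rank, and
$$\mathbb EH(q_uS^u)=\mathbb P(TS^{-u}\le q_u)=\frac{k}{m+1}. \tag{7}$$

**(b) Length.** Fix $\mathbf T=(T_1,\dots,T_m)$. Its coordinates are distinct, so taking the $k$th smallest coordinate is a linear map on a ball around $\mathbf T$. The scales are bounded, so for small $|u|$ this ball contains every possible score vector. By independence, the mean score vector is $\mathbf T\,\mathbb ES^{-u}$. Integrating over the scales gives
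$$\mathbb E[q_u\mid\mathbf T]=\tau\,\mathbb ES^{-u}\qquad\text{for }|u|<u_0(\mathbf T),\text{ where }u_0(\mathbf T)>0. \tag{8}$$
For every $u$, both sides of equation 8 lie between the bounds in equation 6. Their difference divided by $u$ is thus at most $2\tau\sinh L$ in absolute value for $0<|u|\le1$, and it vanishes for small $|u|$. Since $\mathbb E\tau<\infty$, dominated convergence yields
$$\overline W_m(1+u)=2\,\mathbb E\tau\;\mathbb ES^{-u}\,\mathbb ES^{1+u}+o(u).$$
Because $\log S$ is bounded, $\mathbb ES^{-u}\,\mathbb ES^{1+u}$ is smooth in $u$. Its derivative at zero is
$$\operatorname{Cov}(S,\log S)=\mathbb E[(S-\mathbb ES)(\log S-\log\mathbb ES)].$$
The last integrand is positive wherever $S\ne\mathbb ES$. Since $S$ is nonconstant and $\tau>0$, equation 4 follows.

**(c) Conditional coverage.** Put $s=\sigma(x)$ and $g(t)=tH'(t)$. Subtract equation 7 from the definition of $\overline\pi_m$, and apply the fundamental theorem of calculus to $z\mapsto H(q_ue^{uz})$:
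$$\overline\pi_m(x;1+u)-\frac{k}{m+1}=\mathbb E[H(q_us^u)-H(q_uS^u)]=u\,\mathbb E\int_{\log S}^{\log s}g(q_ue^{uz})\,dz. \tag{9}$$
In particular, $\overline\pi_m(x;1)=k/(m+1)$. By equation 6, the argument of $g$ is within a factor $e^{2L|u|}$ of $\tau$. The integral therefore tends to $g(\tau)(\log s-\log S)$ as $u\to0$. Once $e^{2L|u|}\le c$, its absolute value is at most $2Lc$ times the integrable variable in equation 3. Dividing by $u$ and applying dominated convergence gives
$$\overline\pi_m'(x;1)=\mathbb E[g(\tau)(\log s-\log S)]=C_m(\log s-\mathbb E\log S),$$
since the future scale is independent of calibration.

Equation 3 makes $C_m$ finite. It is positive because $\tau$ is one of the $T_i$ and $\mathbb P\{H'(T_i)=0\}=\int_{\{H'=0\}}H'=0$. Finally, if $g\le M$, the variable in equation 3 is at most $cM$. □

### A.2 PROOF OF PROPOSITION 2

Equation 9 uses only constant marginal coverage, so it holds with $r_{1+u}$ in place of $q_u$ and $p_0$ in place of $k/(m+1)$. The bound follows from $0\le g\le M$. If $r_{1+u}\to r_1$ in probability, continuity of $g$ makes the integral converge in probability to $g(r_1)(\log s-\log S)$. Its absolute value is at most $2LM$, so its expectation converges as well. Independence of $r_1$ and $S$ gives the stated derivative. □
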